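# Optimal control of the Poisson equation with $L^0(\Omega)$ constraints: sharp asymptotics of the $H^1$ regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the quadratic tracking problem for the Poisson equation in two and three dimensions, with positive control cost and an active constraint on the measure of the support of the control. The problem may have no solution, but it becomes solvable once a gradient term with weight of order $\varepsilon^2$ is added. We determine the resulting increase of the optimal value. For targets in $H^2_{\rm loc}$ it equals $K\varepsilon^{4/5}+o(\varepsilon^{4/5})$, where $K$ is given by a cell problem and vanishes if and only if the original problem is solvable. If $K>0$, the states converge with the exact order $\varepsilon^{2/5}$. For targets in $H^s_{\rm loc}$, $0\le s\le2$, the increase is $O(\varepsilon^{(s+2)/(s+3)})$, and this exponent is optimal. The increase is $O(\varepsilon)$ precisely when there is a solution whose support has finite perimeter.

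## 1 Introduction

The subject of this article is the optimal control problem

$$V:=\inf\{J(u):\ u\in L^2(\Omega),\ \|u\|_0\le\tau\},\qquad J(u):=\frac12\|Su-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2,\tag{1.1}$$

together with its regularization

$$V_\varepsilon:=\min\Big\{J(u)+\frac{\alpha\varepsilon^2}2\|\nabla u\|_{L^2(\Omega)}^2:\ u\in H^1(\Omega),\ \|u\|_0\le\tau\Big\}.\tag{1.2}$$

Here $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain, $\alpha>0$, and $y=Su\in H_0^1(\Omega)$ solves $-\Delta y=u$. The number $\|u\|_0$ is the measure of $\operatorname{supp}u:=\{u\ne0\}$. Throughout, the constraint is assumed to be active, meaning that the unconstrained minimizer of $J$ violates it.

Wachsmuth [15] proved a maximum principle for problems such as (1.1), with a multiplier $\lambda\ge0$ for the constraint. He pointed out that solutions need not exist, and that a regularization in Sobolev spaces would restore existence. We ask what this regularization costs as $\varepsilon\searrow0$, and whether the cost reveals if (1.1) was solvable in the first place.

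The answer involves the density $\theta:\Omega\to[0,1]$ that replaces the support in the relaxation of (1.1). For $y_d\in H^2_{\rm loc}(\Omega)$, Theorem 4.2 states that

$$V_\varepsilon-V=\lambda\Big(\frac2\alpha\Big)^{1/5}\varepsilon^{4/5}\int_\Omega\sigma(\theta(x))\,dx+o(\varepsilon^{4/5}).$$

The function $\sigma$ depends only on $d$ and vanishes exactly at $0$ and $1$. It is defined by a cell problem, which we do not solve explicitly. The leading term vanishes if and only if (1.1) is solvable. The expansion can fail for targets in $H^s_{\rm loc}(\Omega)$ with $s<2$, for which Theorem 4.1 gives the optimal exponent. If (1.1) has a solution $\bar u$, then Theorem 5.1 shows

$$\lim_{\varepsilon\searrow0}\frac{V_\varepsilon-V}{\varepsilon}=\lambda\operatorname{Per}(\operatorname{supp}\bar u)\in(0,\infty].$$

Thus the multiplier of [15] acts as a surface tension. None of these results assumes anything about the level sets of the adjoint state.

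We now comment on earlier work. For problems with $\|u\|_0$ in the cost, existence by $H^1$ regularization was obtained in [8], and an unsolvable example appears in [14, Section 4.5]. The convexified problem and an existence criterion are treated in [5, Section 4]. Lemmas 2.1–2.3 below adapt these known ideas to the constraint. Problems with $L^0$ constraints in Sobolev spaces are studied in [3, 6]. Rates for a vanishing total variation penalty in the control of ordinary differential equations are given in [4]. We are not aware of any earlier convergence rate for (1.2).

The exponent $4/5$ has a simple heuristic explanation. A support that oscillates at scale $\ell$ has interface energy of order $\varepsilon/\ell$, and it produces a squared state error of order $\ell^4$. The analogous competition between perimeter and an $H^{-1}$ norm is well known from [12, 2, 1]. From these works we borrow the cell formula and the blow-up at the scale of the pattern, and from [11] the coarea estimate for transition layers.

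Three features of (1.2) require further arguments. The nonlocal term is an $H^{-2}$ norm, so local constructions must preserve first moments as well as mass. The volume fraction $\theta$ is merely measurable. Finally, the two phases have equal cost only on a level set of the adjoint state, and this set may be very irregular.

Section 2 reduces (1.2) to a problem about sets. Section 3 treats the cell problem. The main results are proved in Sections 4 and 5.

**Notation.** We write $\|\cdot\|$ for the $L^2$ norm on the domain of the function in question, and $\chi_E$ for the characteristic function of $E$. The perimeter of $E$ in an open set $U$ is $\operatorname{Per}(E;U)$, and $\operatorname{Per}(E):=\operatorname{Per}(E;\mathbb R^d)$. Standard facts on perimeters are taken from [10]. Cubes are open and parallel to the axes, and $Q_R:=(0,R)^d$. The constant $C$ may change from line to line and never depends on $\varepsilon$.

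## 2 Relaxation and reduction to sets

The following assumption is in force in the whole article.

**Assumption 1.**

1. $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded, connected Lipschitz domain.
2. $\alpha>0$, $\tau\in(0,\operatorname{meas}(\Omega))$, and $y_d\in L^2(\Omega)$.
3. The minimizer of $J$ over $L^2(\Omega)$ violates $\|u\|_0\le\tau$.

The operator $S$ is self-adjoint, injective and compact on $L^2(\Omega)$. It maps $L^2(\Omega)$ continuously into $H_0^1(\Omega)\cap C_0(\Omega)$ and into $H^2_{\rm loc}(\Omega)$. By duality, $\|Sf\|\le C\|f\|_{L^1}$. Problem (1.2) is solvable by the direct method, since $\|\cdot\|_0$ is lower semicontinuous under convergence almost everywhere.

**Lemma 2.1.** *There are $c>0$, $v\in H_0^1(\Omega)\cap C_0(\Omega)$, and a measurable $\theta:\Omega\to[0,1]$ such that*

$$\alpha v=S(y_d-S(\theta v)),\qquad\int_\Omega\theta\,dx=\tau,\qquad\theta=\begin{cases}1&\text{on }\{|v|>c\},\\0&\text{on }\{|v|<c\}.\end{cases}\tag{2.1}$$

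*Proof.* For $0\le\theta\le1$ with $\int_\Omega\theta\,dx=\tau$ and $z\in L^2(\Omega)$, consider

$$(z,y_d)-\frac12\|z\|^2-\frac1{2\alpha}\int_\Omega\theta\,(Sz)^2\,dx.$$

This expression is continuous and affine in $\theta$, which ranges over a bounded, closed, convex subset of $L^2(\Omega)$. Its negative is continuous, convex and coercive in $z$. Hence there is a saddle point $(\theta,z)$, see [7, Chapter VI].

Put $v:=Sz/\alpha$. Maximality of $z$ gives $z=y_d-S(\theta v)$. Moreover, $\theta$ maximizes $\int_\Omega\theta v^2\,dx$, which yields the last condition in (2.1) with some $c\ge0$. If $c=0$, then $\theta v=v$ is the unconstrained minimizer of $J$ and $\|v\|_0\le\tau$. This is excluded by Assumption 1. ∎

We set

$$\bar u:=\theta v,\qquad\lambda:=\frac{\alpha c^2}2,\qquad w:=v^2-c^2,\qquad G:=\{0<\theta<1\}.$$

The set $\{|v|\ge c\}$ is compact in $\Omega$, and $w=0$ on $G$. If $\theta$ is a characteristic function, then (2.1) is the maximum principle of [15, Theorem 4.5], with adjoint state $-\alpha v$ and multiplier $\lambda$.

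**Lemma 2.2.** *If $u\in L^2(\Omega)$ vanishes outside a measurable set $B\subset\Omega$, then*

$$J(u)-V=\frac12\|S(u-\bar u)\|^2+\frac\alpha2\int_B(u-v)^2dx+\frac\alpha2\int_\Omega(\theta-\chi_B)w\,dx+\lambda(\tau-\operatorname{meas}(B)).\tag{2.2}$$

*Moreover, $(\theta-\chi_B)w=|\theta-\chi_B|\,|w|$.*

*Proof.* The second claim follows from (2.1). The first equation in (2.1) gives

$$\frac12\|Su-y_d\|^2=\frac12\|S\bar u-y_d\|^2-\alpha(v,u-\bar u)+\frac12\|S(u-\bar u)\|^2.$$

Completing the square on $B$ proves (2.2) with $V$ replaced by $\bar V:=\frac12\|S\bar u-y_d\|^2+\frac\alpha2\int_\Omega\theta v^2dx$. In particular, $V\ge\bar V$.

By Lyapunov's convexity theorem there are sets $B_n$ of measure $\tau$ with $\{\theta=1\}\subset B_n\subset\{\theta>0\}$ and $\chi_{B_n}\rightharpoonup^*\theta$. For $u=\chi_{B_n}v$ and $B=B_n$, only the first term on the right of (2.2) remains. It tends to zero because $S$ is compact. Thus $V=\bar V$. ∎

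**Lemma 2.3.** *The triple $(\theta,v,c)$ is unique. Problem (1.1) is solvable if and only if $\operatorname{meas}(G)=0$, and then $\bar u$ is its only solution.*

*Proof.* By (2.2), every minimizing sequence satisfies $Su_n\to S\bar u$. This determines $\bar u$ and $v$. It also determines $\theta$, which vanishes on $\{v=0\}$. If two thresholds $c<c'$ were possible, the open set $\{c<|v|<c'\}$ would have measure zero. But it is nonempty, since $\Omega$ is connected, $v\in C_0(\Omega)$, and $\max|v|\ge c'$.

If $\theta=\chi_B$, then $\bar u$ is feasible and $J(\bar u)=V$. Conversely, let $u$ be a solution and $B:=\operatorname{supp}u$. All terms in (2.2) vanish. Hence $u=\chi_Bv=\theta v$, and $\theta=\chi_B$ on $\{w\ne0\}$. These relations imply $\theta=\chi_B$ almost everywhere. ∎

**Remark 2.4.** Examples can be produced from (2.1). Choose $v\in H^2(\Omega)$ with compact support, $c>0$, and $\theta\not\equiv0$ satisfying the last condition in (2.1). Define $\tau:=\int_\Omega\theta\,dx$ and $y_d:=S(\theta v)-\alpha\Delta v$. Then (2.1) and (2.2) hold. Assumption 1 holds too: a feasible unconstrained minimizer would have to equal $\theta v$ and then also $v$, but these functions differ on $\{0<|v|<c\}$.

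For instance, let $v$ be smooth with $0\le v\le c$ and $v=c$ on a ball, and let $\theta\le1/2$ be smooth and supported in this ball. This gives an unsolvable problem with $y_d\in C^\infty(\Omega)$.

The next two lemmas pass from controls to sets and back. For a control $u$ with support $B$, put

$$W_u:=\chi_B(u-v)^2+|\theta-\chi_B|\,|w|.$$

By (2.2), every solution $u_\varepsilon$ of (1.2) satisfies

$$V_\varepsilon-V\ge\frac12\|S(u_\varepsilon-\bar u)\|^2+\frac{\alpha\varepsilon^2}2\|\nabla u_\varepsilon\|^2+\frac\alpha2\|W_{u_\varepsilon}\|_{L^1}.\tag{2.3}$$

**Lemma 2.5.** *Let $u\in H^1(\Omega)$ and $\kappa\in(0,1)$. There is a set $E\subset\operatorname{supp}u$ with*

$$(1-\kappa^2)\lambda\operatorname{Per}(E;\Omega)\le\alpha\|\nabla u\|\,\|W_u\|_{L^1}^{1/2},\qquad\operatorname{meas}(\operatorname{supp}u\setminus E)\le(\kappa c)^{-2}\|W_u\|_{L^1}.$$

*Proof.* On $\operatorname{supp}u$ we have $W_u\ge(c-|u|)_+^2$. This is clear where $|v|\ge c$. Where $|v|<c$, it follows from $W_u=u^2-2uv+c^2$. The coarea formula therefore gives

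$$\int_0^c(c-t)\operatorname{Per}(\{|u|>t\};\Omega)\,dt=\int_{\operatorname{supp}u}(c-|u|)_+|\nabla u|\,dx\le\|\nabla u\|\,\|W_u\|_{L^1}^{1/2}.$$

Since $\alpha\int_0^{(1-\kappa)c}(c-t)\,dt=(1-\kappa^2)\lambda$, the first estimate holds for $E=\{|u|>t\}$ with some $t\in(0,(1-\kappa)c)$. On $\operatorname{supp}u\setminus E$ we have $W_u\ge\kappa^2c^2$, which proves the second. ∎

**Lemma 2.6.** *Let $F\Subset\Omega$ be measurable with $\operatorname{meas}(F)\le\tau$, and let $g\in H^1(\mathbb R^d)$ satisfy $0\le g\le\chi_F$. Put $I:=\int_Fv^2\big(\varepsilon^2|\nabla g|^2+(1-g)^2\big)dx$. Then, with $C$ independent of $F$ and $g$,*

$$\begin{aligned}V_\varepsilon-V\le{}&\frac12\Big(\|S(v(\chi_F-\theta))\|+C\|\chi_F-g\|_{L^1}\Big)^2+\frac\alpha2\big(\sqrt I+C\varepsilon\big)^2\\&+\frac\alpha2\int_\Omega(\theta-\chi_F)w\,dx+\lambda(\tau-\operatorname{meas}(F)).\end{aligned}$$

*Proof.* The control $u=vg$ is feasible for (1.2). Apply (2.2) with $B=F$. Then use the triangle inequality together with $\|g\nabla v\|\le\|\nabla v\|$ and $\|S(v(g-\chi_F))\|\le C\|g-\chi_F\|_{L^1}$. ∎

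## 3 Approximation of densities by sets

For a bounded measurable set $F$, we measure the cost of the transition layer by

$$T_\varepsilon(F):=\min\Big\{\int_F\varepsilon^2|\nabla g|^2+(1-g)^2\,dx:\ g\in H^1(\mathbb R^d),\ g=0\text{ a.e. outside }F\Big\}.$$

This quantity is subadditive under disjoint unions. By truncation, the minimizer $g$ satisfies $0\le g\le\chi_F$. Testing its Euler equation with $g$ gives

$$T_\varepsilon(F)=\|\chi_F-g\|_{L^1}.\tag{3.1}$$

If $F$ is open with smooth boundary, the competitor $1-\exp(-\operatorname{dist}(\cdot,F^c)/\varepsilon)$ shows that

$$\limsup_{\varepsilon\searrow0}T_\varepsilon(F)/\varepsilon\le\operatorname{Per}(F).\tag{3.2}$$

For a cube $Q$ and $r\in L^2(Q)$, let

$$[r]_Q:=\sup\Big\{\int_Qr\psi\,dx:\ \psi\in H^2(Q),\ \|D^2\psi\|\le1\Big\}.$$

This is finite only if $r$ is orthogonal to all affine functions. If $Q$ is partitioned into cubes of side $h$, and $r$ is orthogonal to the affine functions on each of them, then Poincaré's inequality yields

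$$[r]_Q\le Ch^2\|r\|.\tag{3.3}$$

Our basic construction uses the classical extremal argument for the Markov moment problem, cf. [9]. It also uses the following consequence of Wongkew's theorem [16]. If $p\ne0$ is a polynomial of degree at most four and $Q$ is a cube of side $h$, then

$$\operatorname{meas}\{x\in Q:\operatorname{dist}(x,\{p=0\})\le\varepsilon\}\le C\varepsilon h^{d-1}\qquad(0<\varepsilon\le h),\tag{3.4}$$

where $C$ depends only on $d$.

**Lemma 3.1.** *Let $Q$ be a cube of side $h$ and let $\vartheta:Q\to[0,1]$ be measurable. There is a set $F\subset Q$ such that $\chi_F-\vartheta$ is orthogonal on $Q$ to all polynomials of degree at most three, and*

$$\operatorname{Per}(F)\le Ch^{d-1},\qquad T_\varepsilon(F)\le C\varepsilon h^{d-1}\quad(0<\varepsilon\le h).$$

*The constant depends only on $d$.*

*Proof.* To each measurable $\vartheta':Q\to[0,1]$, assign the vector of its moments up to degree three, followed by $\int_Q|x|^4\vartheta'dx$. These vectors form a compact convex set. Among all $\vartheta'$ with the same moments up to degree three as $\vartheta$, choose one that minimizes the last entry. Its vector lies on the boundary of the convex set.

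A supporting hyperplane provides a polynomial $p\ne0$ of degree at most four such that $\vartheta'$ maximizes $\int_Qp\vartheta'dx$ among all functions with values in $[0,1]$. Since $\{p=0\}$ is a null set, $\vartheta'=\chi_F$ almost everywhere, where $F:=Q\cap\{p>0\}$.

Now $\partial F\subset\partial Q\cup\{p=0\}$. By (3.4), the function $g=\min(1,\operatorname{dist}(\cdot,F^c)/\varepsilon)$ gives the bound on $T_\varepsilon(F)$. It also satisfies $\|\nabla g\|_{L^1}\le Ch^{d-1}$, and letting $\varepsilon\searrow0$ bounds the perimeter. ∎

For $t\in[0,1]$ and $R>0$, we define the cell problem

$$m(R,t):=\inf\Big\{\operatorname{Per}(E;Q_R)+\frac12\|\varphi\|^2:\ E\subset Q_R,\ \varphi\in L^2(Q_R),\ \Delta\varphi=\chi_E-t\Big\}.$$

The equation is understood in the sense of distributions, and no boundary condition is imposed. Compactness in $BV(Q_R)$, weak compactness in $L^2(Q_R)$, and lower semicontinuity give

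$$\Delta\varphi_n-\chi_{E_n}\to-t\ \text{ in }L^1(Q_R)\quad\Longrightarrow\quad\liminf_{n\to\infty}\Big(\operatorname{Per}(E_n;Q_R)+\frac12\|\varphi_n\|^2\Big)\ge m(R,t).\tag{3.5}$$

By the same argument the infimum is attained.

**Lemma 3.2.** *The limit*

$$\sigma(t):=\lim_{R\to\infty}R^{-d}m(R,t)=\sup_{R>0}R^{-d}m(R,t)$$

*exists. The function $\sigma$ is bounded and lower semicontinuous. It is positive on $(0,1)$, and $\sigma(0)=\sigma(1)=0$.*

*Proof.* Restriction to disjoint subcubes gives $m(R',t)\ge\lfloor R'/R\rfloor^dm(R,t)$, so the limit equals the supremum. Stripes of period one, with a periodic $\varphi$ of mean zero, give a bound independent of $t$. Lower semicontinuity follows from (3.5). If $m(1,t)=0$, a minimizer has $\varphi=0$ and $\chi_E=t$, which forces $t\in\{0,1\}$. For these two values, $m(R,t)=0$ for all $R$. ∎

**Lemma 3.3.** *Let $\ell_n\searrow0$, $E_n\subset\Omega$, and $\varphi_n\in L^2(\Omega)$ satisfy*

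$$e_n:=\ell_n^2\Delta\varphi_n-\frac vc(\chi_{E_n}-\theta)\to0\quad\text{in }L^1(\Omega).$$

*Then*

$$\liminf_{n\to\infty}\Big(\ell_n\operatorname{Per}(E_n;\Omega)+\frac12\|\varphi_n\|^2\Big)\ge\int_\Omega\sigma(\theta)\,dx.$$

*Proof.* We may assume that the lower limit is a finite limit. Let $\mu_n:=\ell_n|D\chi_{E_n}|+\frac12\varphi_n^2\,dx$ on $\Omega$, and extend $\mu_n$ and $e_n$ by zero. Fix $R$. By Fubini's theorem,

$$\mu_n(\Omega)\ge\int_G(R\ell_n)^{-d}\mu_n(x+\ell_nQ_R)\,dx.$$

The averages of $|e_n|$ over $x+\ell_nQ_R$ tend to zero in $L^1$ as functions of $x$. After passing to a subsequence, they tend to zero almost everywhere.

Let $x\in G$ be such a point which is also a Lebesgue point of $\theta$. Then $v(x)/c=\pm1$. On $Q_R$, the sets $(E_n-x)/\ell_n$ and the functions $\frac{v(x)}c\varphi_n(x+\ell_n\cdot)$ satisfy the hypothesis of (3.5) with $t=\theta(x)$. Their energy is $\ell_n^{-d}\mu_n(x+\ell_nQ_R)$. Fatou's lemma gives

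$$\lim_{n\to\infty}\mu_n(\Omega)\ge\int_GR^{-d}m(R,\theta(x))\,dx.$$

Let $R\to\infty$ and apply Fatou's lemma again. ∎

For the converse estimate we need patterns that can be placed side by side and that tolerate a nonconstant density. Fix $\Lambda\ge1$. For $R\in\mathbb N$, a measurable $\vartheta:Q_R\to[0,1]$, and $\hat\varepsilon\in(0,1]$, define

$$M_R(\vartheta,\hat\varepsilon):=R^{-d}\inf_{F\subset Q_R,\ \varphi\in H_0^2(Q_R)}\Big\{\frac{T_{\hat\varepsilon}(F)}{\hat\varepsilon}+\frac12\|\varphi\|^2+\Lambda[\chi_F-\vartheta-\Delta\varphi]_{Q_R}^2\Big\}.$$

Every competitor of finite cost satisfies $\operatorname{meas}(F)=\int_{Q_R}\vartheta\,dx$.

**Lemma 3.4.** *We have $M_R\le C\Lambda$, where $C$ depends only on $d$. For each $t\in(0,1)$,*

$$\limsup_{R\to\infty}\ \limsup_{\|\vartheta-t\|\to0,\ \hat\varepsilon\searrow0}M_R(\vartheta,\hat\varepsilon)\le\sigma(t).$$

*Proof.* For the first claim, take $\varphi=0$, apply Lemma 3.1 in each unit cube, and use (3.3).

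For the second claim, fix an integer $N\ge4$ and put $\delta:=N^{-d}$. Let $R\ge N$ be large, and let $(E,\varphi)$ be a minimizer for $m(R,t)$. Its energy is at most $\sigma(t)R^d$. The constants $C$ below depend only on $d$.

*Step 1: cutting off the potential.* Let $k:=\lceil R/N\rceil$ and $Q':=(k,R-k)^d$. Choose a smooth $\eta$ with $0\le\eta\le1-\delta$ that equals $1-\delta$ on $Q'$, vanishes within distance $k/2$ of $\partial Q_R$, and satisfies $k|\nabla\eta|+k^2|D^2\eta|\le C$.

Put $\rho:=R^{d/(d+4)}$, so that $\rho/k\to0$ as $R\to\infty$. Since $|\Delta\varphi|\le1$, interior estimates on balls of radius $\rho$ give

$$|\varphi|+\rho|\nabla\varphi|\le C(\rho^{-d/2}\|\varphi\|+\rho^2)\le C\rho^2$$

at all points with distance at least $k/2$ from $\partial Q_R$. Consequently, $b:=2\nabla\eta\cdot\nabla\varphi+\varphi\Delta\eta$ tends to zero uniformly as $R\to\infty$. Define

$$\vartheta_1:=t+\Delta(\eta\varphi)=\eta\chi_E+(1-\eta)t+b.$$

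The function $\eta\chi_E+(1-\eta)t$ takes values in $[\delta t,1-\delta(1-t)]$. Hence $0\le\vartheta_1\le1$ for large $R$. For such $R$ we also have $\eta\varphi\in H_0^2(Q_R)$, and $\vartheta_1=t$ on the corner cube $q_0:=(0,1)^d$.

*Step 2: replacing $\vartheta_1$ by a set.* We define $F_1\subset Q_R\setminus\overline{q_0}$ separately in each unit cube $q\ne q_0$. If $q$ lies outside $Q'$, we apply Lemma 3.1 to $\vartheta_1$ on $q$. There are at most $CR^d/N$ such cubes.

If $q\subset Q'$, then $\vartheta_1-\chi_E=\delta(t-\chi_E)$ on $q$. Divide $q$ into $N^d$ congruent subcubes $q_j$, $1\le j\le N^d$, and set

$$z_j:=\int_{q_j}(t-\chi_E)\,(1,x)\,dx\in\mathbb R^{d+1}.$$

The vector $\int_q(\vartheta_1-\chi_E)(1,x)\,dx=\delta\sum_jz_j$ is the mean of the $z_j$. By Carathéodory's theorem, it is a convex combination $\sum_ja_jz_j$ with at most $d+2$ nonzero coefficients. In each $q_j$ with $a_j\ne0$, we replace $E$ by the set that Lemma 3.1 associates with $(1-a_j)\chi_E+a_jt$. In the other subcubes we keep $E$. This changes $E$ on a subset of $q$ of measure at most $(d+2)\delta$, and it adds at most $CN^{1-d}\le C/N$ to the perimeter.

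By construction, $r_1:=(\chi_{F_1}-\vartheta_1)\chi_{Q_R\setminus q_0}$ is orthogonal to the affine functions on every unit cube. Using (3.3) and $\operatorname{Per}(Q')\le CR^d/N$, we obtain

$$\operatorname{Per}(F_1)\le\operatorname{Per}(E;Q_R)+\frac{CR^d}N,\qquad[r_1]_{Q_R}^2\le C\|r_1\|^2\le\frac{CR^d}N.$$

*Step 3: smoothing and correction of moments.* Now $R$ is fixed. A slight contraction towards the center of $Q_R$ moves $F_1$ into a compact subset of $Q_R\setminus\overline{q_0}$. Hence there are smooth open sets $F_2\Subset Q_R\setminus\overline{q_0}$, arbitrarily close to $F_1$ in measure, with $\operatorname{Per}(F_2)\le\operatorname{Per}(F_1)+1$.

Let $P_0\Subset q_0$ be the cube of volume $t$ concentric with $q_0$. Then $r_0:=\chi_{P_0}-t\chi_{q_0}$ satisfies $[r_0]_{Q_R}\le C$. The volume and the center of a cube can be prescribed independently. So if $F_2$ is close to $F_1$ and $\vartheta$ is close to $t$, there is a cube $P\subset q_0$ close to $P_0$ for which

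$$r_2:=\chi_P-\chi_{P_0}+\chi_{F_2}-\chi_{F_1}-(\vartheta-t)$$

is orthogonal to the affine functions on $Q_R$. We fix $F_2$ so close to $F_1$ that $[r_2]_{Q_R}\le CR^2\|r_2\|\le1$ for all $\vartheta$ sufficiently close to $t$.

The set $F:=F_2\cup P$ satisfies

$$\chi_F-\vartheta-\Delta(\eta\varphi)=r_0+r_1+r_2,\qquad T_{\hat\varepsilon}(F)\le T_{\hat\varepsilon}(F_2)+C\hat\varepsilon.$$

Using $(F,\eta\varphi)$ as a competitor and applying (3.2), we find

$$\limsup_{\|\vartheta-t\|\to0,\ \hat\varepsilon\searrow0}M_R(\vartheta,\hat\varepsilon)\le\sigma(t)+C\Lambda(N^{-1}+R^{-d}).$$

Let $R\to\infty$ and then $N\to\infty$. ∎

## 4 Asymptotics of the optimal value

Both upper bounds in this section use the same construction. Fix an open set $\Omega'$ with $\{|v|\ge c\}\subset\Omega'\Subset\Omega$. Let $\mathcal Q_h$ consist of the cubes of the grid $h\mathbb Z^d$ that meet $\{|v|\ge c\}$. For small $h$ they lie in $\Omega'$.

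Suppose that sets $F_Q\subset Q$ with $\operatorname{meas}(F_Q)=\int_Q\theta\,dx$ have been chosen for $Q\in\mathcal Q_h$. Let $F$ be their union, and let $g$ be the sum of the minimizers for $T_\varepsilon(F_Q)$. By (3.1), the quantities in Lemma 2.6 satisfy

$$\operatorname{meas}(F)=\tau,\qquad\|\chi_F-g\|_{L^1}=\sum_QT_\varepsilon(F_Q),\qquad I\le\sum_Q\big(\sup_Qv^2\big)T_\varepsilon(F_Q).\tag{4.1}$$

For $\|\xi\|\le1$, put $\psi_\xi:=v\,S\xi$. Since $H^2_{\rm loc}(\Omega)$ is an algebra,

$$\|S(v(\chi_F-\theta))\|=\sup_{\|\xi\|\le1}\int_\Omega(\chi_F-\theta)\psi_\xi\,dx,\qquad\|D^2\psi_\xi\|_{L^2(\Omega')}\le C.\tag{4.2}$$

**Theorem 4.1.** *Let Assumption 1 hold, and let $y_d\in H^s_{\rm loc}(\Omega)$ with $s\in[0,2]$. Then, for small $\varepsilon$,*

$$0\le V_\varepsilon-V\le C\varepsilon^{\frac{s+2}{s+3}}.$$

*The exponent is optimal. For each $q>\frac{s+2}{s+3}$ there are $\tau$ and $y_d\in H^s_{\rm loc}(\Omega)$ such that Assumption 1 holds, (1.1) is solvable, and $\varepsilon^{-q}(V_\varepsilon-V)\to\infty$.*

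*Proof.* Let $h:=\varepsilon^{1/(s+3)}$, and obtain each $F_Q$ by applying Lemma 3.1 to $\theta$. Then $\sum_QT_\varepsilon(F_Q)\le C\varepsilon/h$. By (3.3) and (4.2), $\|S(v(\chi_F-\theta))\|\le Ch^2$.

By the moment conditions, the functional $\psi\mapsto\int(\theta-\chi_F)\psi\,dx$ has norm at most $Ch^2$ on $H^2(\mathbb R^d)$ and at most $Ch^4$ on $H^4(\mathbb R^d)$. By interpolation, its norm on $H^{s+2}(\mathbb R^d)$ is at most $Ch^{s+2}$. Interior regularity gives $v\in H^{s+2}_{\rm loc}(\Omega)$, and hence $w\in H^{s+2}_{\rm loc}(\Omega)$. Lemma 2.6 now yields

$$V_\varepsilon-V\le C(h^4+\varepsilon/h+h^{s+2}),$$

which is the claimed bound.

To prove optimality, choose a noninteger $\gamma>s+2$ and $\beta>0$ such that

$$1-\frac1{(\gamma+1)(1+\beta)}<q.$$

After a translation, $\{|x|\le2\rho\}\subset\Omega$ for some $\rho\in(0,1)$. Take radii $2\rho=\rho_1>\rho_2>\dots$ converging to $\rho$, with $h_k:=\rho_k-\rho_{k+1}$ proportional to $k^{-1-\beta}$. Let $v_0\in C_c^\infty(\Omega)$ and $\zeta\in C_c^\infty(0,1)$ have values in $[0,1]$, with $v_0=1$ on $\{|x|\le2\rho\}$ and $\zeta=1$ on $[\frac13,\frac23]$. Set

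$$v(x):=v_0(x)+\sum_{k\ge1}(-1)^kh_k^\gamma\,\zeta\Big(\frac{|x|-\rho_{k+1}}{h_k}\Big).$$

The summands have disjoint supports and uniformly bounded norms in the Hölder space of order $\gamma$. Thus $v$ belongs to this space, and hence to $H^{s+2}(\Omega)$.

Let $c:=1$, and let $\theta$ be the characteristic function of the union of the shells $\{\rho_{k+1}<|x|<\rho_k\}$ with even $k$. Remark 2.4 provides a solvable problem with $y_d\in H^s_{\rm loc}(\Omega)$. By (2.3) and Lemma 2.5 with $\kappa=1/2$, there is a set $E$ with

$$\varepsilon\operatorname{Per}(E;\Omega)+\int_\Omega|\theta-\chi_E|\,|w|\,dx\le C(V_\varepsilon-V).$$

Restrict $\chi_E$ to a ray from the origin and to the radii in $(\rho_{2j+2},\rho_{2j})$. Either it has a jump there, or it differs from $\theta$ throughout one of the two shells. On the middle third of the $k$-th shell we have $|w|\ge h_k^\gamma$. Slicing in polar coordinates therefore gives, for small $\varepsilon$,

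$$C(V_\varepsilon-V)\ge\sum_{j\ge1}\min(\varepsilon,h_{2j+1}^{\gamma+1})\ge C^{-1}\varepsilon^{1-\frac1{(\gamma+1)(1+\beta)}}.$$

The choice of $\gamma$ and $\beta$ completes the proof. ∎

From now on, $u_\varepsilon$ denotes any solution of (1.2), and $E_\varepsilon$ is the set given by Lemma 2.5 for $u_\varepsilon$ and $\kappa=\varepsilon^{1/4}$. Theorem 4.1 with $s=0$ and (2.3) imply $\|W_{u_\varepsilon}\|_{L^1}\le C\varepsilon^{2/3}$. Consequently,

$$(1-\sqrt\varepsilon)\,\lambda\operatorname{Per}(E_\varepsilon;\Omega)\le\alpha\|\nabla u_\varepsilon\|\,\|W_{u_\varepsilon}\|_{L^1}^{1/2},\qquad\|u_\varepsilon-\chi_{E_\varepsilon}v\|\to0.\tag{4.3}$$

We can now prove the main result.

**Theorem 4.2.** *Let Assumption 1 hold, let $y_d\in H^2_{\rm loc}(\Omega)$, and put*

$$K:=\lambda\Big(\frac2\alpha\Big)^{1/5}\int_\Omega\sigma(\theta)\,dx.$$

*Then, as $\varepsilon\searrow0$,*

$$\frac{V_\varepsilon-V}{\varepsilon^{4/5}}\to K,\qquad\frac{\|Su_\varepsilon-S\bar u\|^2}{\varepsilon^{4/5}}\to\frac{2K}5,\qquad\varepsilon^{6/5}\|\nabla u_\varepsilon\|^2\to\frac{4K}{5\alpha}.$$

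*Proof.* Define

$$\ell:=\Big(\frac{\alpha\varepsilon}2\Big)^{1/5},\qquad U:=c^2\ell^4=\frac{\lambda\varepsilon}\ell,\qquad\Gamma:=\int_\Omega\sigma(\theta)\,dx,$$

so that $U\Gamma=K\varepsilon^{4/5}$. By interior regularity, $v,w\in H^4_{\rm loc}(\Omega)\subset C^2(\Omega)$. Since $|v|=c$ on $G$, all derivatives of $v$ and $w$ of orders one to four vanish almost everywhere on $G$.

*Step 1: choice of the sets.* Fix a sequence $\varepsilon\searrow0$, a number $\Lambda\ge1$, and $R\in\mathbb N$. Let $h:=R\ell$. The constants $C$ below do not depend on $R$ or $\Lambda$, whereas the terms $o(\cdot)$ and $O(\cdot)$ may.

Let $\mathcal Q'$ consist of those $Q\in\mathcal Q_h$ with $\operatorname{meas}(Q\cap G)\ge\frac12\operatorname{meas}(Q)$, and let $\mathcal Q'':=\mathcal Q_h\setminus\mathcal Q'$. Denote the union of the cubes in $\mathcal Q'$ by $G_h$. By the Lebesgue density theorem, $\chi_{G_h}\to\chi_G$ almost everywhere.

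For $Q\in\mathcal Q'$, let $\theta_Q$ be $\theta|_Q$ rescaled to $Q_R$. Choose a competitor for $M_R(\theta_Q,\varepsilon/\ell)$ that is optimal up to $\varepsilon$, and scale the variable back. We obtain $F_Q\subset Q$ and $\varphi_Q\in H_0^2(Q)$ such that, with $r_Q:=\chi_{F_Q}-\theta-\ell^2\Delta\varphi_Q$,

$$\frac\ell\varepsilon T_\varepsilon(F_Q)+\frac12\|\varphi_Q\|^2+\frac\Lambda{\ell^4}[r_Q]_Q^2\le\operatorname{meas}(Q)\big(M_R(\theta_Q,\varepsilon/\ell)+\varepsilon\big).$$

Let $\Sigma_{R,\varepsilon}$ be the sum of the left-hand sides over $\mathcal Q'$. For almost every $x\in G$, the functions $\theta_Q$ belonging to the cubes containing $x$ converge to the constant $\theta(x)$ in $L^2(Q_R)$. Lemma 3.4 and two applications of Fatou's lemma for upper limits, with the bound $M_R\le C\Lambda$, give

$$\Sigma_{R,\varepsilon}\le C\Lambda,\qquad\limsup_{R\to\infty}\limsup_{\varepsilon\searrow0}\Sigma_{R,\varepsilon}\le\Gamma.\tag{4.4}$$

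For $Q\in\mathcal Q''$, obtain $F_Q$ by applying Lemma 3.1 to $\theta$, and put $r_Q:=\chi_{F_Q}-\theta$. Then

$$\frac\ell\varepsilon\sum_{\mathcal Q''}T_\varepsilon(F_Q)\le\frac CR,\qquad\sum_{\mathcal Q''}\|r_Q\|^2\to0.\tag{4.5}$$

To verify the second statement, let $t_Q$ be the mean of $\theta$ on $Q$. Since $\chi_{F_Q}$ has the same mean,

$$\|r_Q\|^2\le\|r_Q\|_{L^1}\le2\operatorname{meas}(Q)\min(t_Q,1-t_Q).$$

Almost every $x\in G$ eventually belongs to $G_h$. For almost every $x\notin G$, the means over the cubes containing $x$ tend to $\theta(x)\in\{0,1\}$. Dominated convergence proves the statement.

*Step 2: the upper bound.* We estimate the terms in Lemma 2.6. Each $Q\in\mathcal Q'$ contains a point at which $|v|=c$, $\nabla v=0$, and $\Delta v=0$. Uniform continuity on $\Omega'$ implies

$$\sup_{G_h}\big(\big||v|-c\big|+|\nabla v|+|\Delta v|\big)\to0.\tag{4.6}$$

From (4.1) and (4.4)–(4.6), we obtain $\|\chi_F-g\|_{L^1}=O(\ell^4)$ and

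$$\frac\alpha2(\sqrt I+C\varepsilon)^2\le U\Big(\frac\ell\varepsilon\sum_{\mathcal Q'}T_\varepsilon(F_Q)+\frac CR+o(1)\Big).\tag{4.7}$$

Next we consider the integral containing $w$. On $Q\in\mathcal Q'$, the function $w$ and its derivatives vanish on at least half of the cube. Four applications of Poincaré's inequality give $\|w\|_{L^1(Q)}\le Ch^4\|D^4w\|_{L^1(Q)}$. On $Q\in\mathcal Q''$, the moment conditions allow us to subtract any cubic polynomial from $w$. Therefore

$$\int_\Omega(\theta-\chi_F)w\,dx\le Ch^4\Big(\|D^4w\|_{L^1(G_h\setminus G)}+\|D^4w\|_{L^2(\Omega')}\Big(\sum_{\mathcal Q''}\|r_Q\|^2\Big)^{1/2}\Big)=o(\ell^4).\tag{4.8}$$

It remains to estimate the state error. Put

$$A_1^2:=\sum_{\mathcal Q'}\|\varphi_Q\|^2,\qquad A_2^2:=\ell^{-4}\sum_{\mathcal Q'}[r_Q]_Q^2.$$

Both are bounded by (4.4). We have $\Delta\psi_\xi=-v\xi+2\nabla v\cdot\nabla S\xi+(S\xi)\Delta v$. Hence (4.6) gives $\|\Delta\psi_\xi\|_{L^2(G_h)}\le c+o(1)$, uniformly for $\|\xi\|\le1$. Using (3.3), (4.2) and (4.5), we find

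$$\int_\Omega(\chi_F-\theta)\psi_\xi\,dx=\ell^2\sum_{\mathcal Q'}\int_Q\varphi_Q\Delta\psi_\xi\,dx+\sum_{\mathcal Q_h}\int_Qr_Q\psi_\xi\,dx\le\ell^2\big(cA_1+CA_2+o(1)\big).$$

The Cauchy–Schwarz inequality then yields

$$\frac12\|S(v(\chi_F-\theta))\|^2\le U\Big(1+\frac C\Lambda\Big)\Big(\frac12A_1^2+\Lambda A_2^2\Big)+o(\ell^4).\tag{4.9}$$

Inserting (4.7)–(4.9) into Lemma 2.6 gives

$$\frac{V_\varepsilon-V}U\le\Big(1+\frac C\Lambda\Big)\Sigma_{R,\varepsilon}+\frac CR+o(1).$$

We let $\varepsilon\searrow0$, $R\to\infty$, and $\Lambda\to\infty$, in this order. By (4.4), $\limsup(V_\varepsilon-V)/U\le\Gamma$.

*Step 3: the lower bound and the distribution of the cost.* Let $X_\varepsilon,Y_\varepsilon,Z_\varepsilon$ be the three terms on the right of (2.3), each divided by $U$. By Step 2 they are bounded, and every accumulation point $(X,Y,Z)$ satisfies $X+Y+Z\le\Gamma$. The first estimate in (4.3) becomes

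$$(1-\sqrt\varepsilon)\,\ell\operatorname{Per}(E_\varepsilon;\Omega)\le2\sqrt{Y_\varepsilon Z_\varepsilon}.$$

For $a>0$, set $\varphi_\varepsilon:=-S(u_\varepsilon-\bar u)/(c\,a^2\ell^2)$. Then $\frac12\|\varphi_\varepsilon\|^2=a^{-4}X_\varepsilon$, and (4.3) shows that

$$(a\ell)^2\Delta\varphi_\varepsilon-\frac vc(\chi_{E_\varepsilon}-\theta)=\frac{u_\varepsilon-\chi_{E_\varepsilon}v}c\to0\quad\text{in }L^1(\Omega).$$

Lemma 3.3, applied with the length $a\ell$, gives

$$X+Y+Z\le\Gamma\le2a\sqrt{YZ}+a^{-4}X\qquad\text{for all }a>0.$$

The choice $a=1$ forces $Y=Z$ and $X+2Y=\Gamma$. The right-hand side is therefore minimal at $a=1$, and differentiation gives $Y=2X$. Thus

$$(X_\varepsilon,Y_\varepsilon,Z_\varepsilon)\to\Big(\frac\Gamma5,\frac{2\Gamma}5,\frac{2\Gamma}5\Big).$$

Together with (2.3) and Step 2, this proves all three limits. ∎

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, the following statements are equivalent:*

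1. *Problem (1.1) has a solution.*
2. *$V_\varepsilon-V=o(\varepsilon^{4/5})$.*
3. *$\|Su_\varepsilon-S\bar u\|=o(\varepsilon^{2/5})$.*
4. *$\|\nabla u_\varepsilon\|=o(\varepsilon^{-3/5})$.*

*Proof.* By Lemma 3.2, $K=0$ if and only if $\operatorname{meas}(G)=0$. Apply Lemma 2.3 and Theorem 4.2. ∎

The last criterion involves only the regularized solutions. By Theorem 4.1, the exponent in the second criterion cannot be increased. The same theorem shows that the implication from 1 to 2 fails if $H^2_{\rm loc}(\Omega)$ is replaced by $H^s_{\rm loc}(\Omega)$ for any $s<2$.

## 5 Supports of finite perimeter

We finally determine when the increase of the optimal value is of order $\varepsilon$. No additional regularity of the target is needed.

Replacing the optimal support by a fixed smooth approximation would cause an error that does not vanish with $\varepsilon$. We therefore mollify at the scale $\varepsilon$, a technique used for singular perturbation problems in [13].

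**Theorem 5.1.** *Let Assumption 1 hold. Then*

$$\lim_{\varepsilon\searrow0}\frac{V_\varepsilon-V}\varepsilon=\begin{cases}\lambda\operatorname{Per}(\operatorname{supp}\bar u)&\text{if (1.1) is solvable},\\+\infty&\text{otherwise.}\end{cases}$$

*The perimeter may be infinite.*

*Proof.* By (2.3) and Theorem 4.1, $Su_\varepsilon\to S\bar u$. In view of (4.3), every weak-$*$ accumulation point $\chi$ of $(\chi_{E_\varepsilon})$ satisfies $\chi v=\theta v$. Moreover,

$$\operatorname{meas}(E_\varepsilon\cap\{v=0\})\le c^{-2}\|W_{u_\varepsilon}\|_{L^1}\to0.$$

Hence $\chi_{E_\varepsilon}\rightharpoonup^*\theta$. From (2.3) and (4.3), we also have

$$(1-\sqrt\varepsilon)\,\lambda\operatorname{Per}(E_\varepsilon;\Omega)\le\frac{V_\varepsilon-V}\varepsilon.$$

If the lower limit of the right-hand side is finite, compactness in $BV(\Omega)$ shows that $\theta=\chi_A$ for a set $A\Subset\Omega$ of finite perimeter. Then (1.1) is solvable, $A=\operatorname{supp}\bar u$, and the lower limit is at least $\lambda\operatorname{Per}(A)$.

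For the upper bound, suppose that $\theta=\chi_A$ with $\operatorname{Per}(A)<\infty$, and let $\mu:=|D\chi_A|$. This measure is nonzero, and by (2.1) it is supported in $\{|v|=c\}$.

Fix $L\ge1$ and put $\rho:=L+2$. Define the profile

$$p(t):=\min\Big\{1,\frac{(1-e^{-(t-1/L)})_+}{1-e^{-L}}\Big\},\qquad\text{so that}\qquad\int_{1/L}^\infty p'^2+(1-p)^2\,dt\le(1-e^{-L})^{-2}.$$

Let $j$ be a smooth radial mollifier that is positive exactly on $B_\rho(0)$, and let $H(t):=\int_{\{x_1<t\}}j\,dx$. Since $H'>0$ on $(-\rho,\rho)$, there is a Lipschitz, piecewise $C^1$ function $\Psi:[0,1]\to[0,1]$ with $\Psi\circ H=p$. Set

$$a_\varepsilon:=\varepsilon^{-d}j(\cdot/\varepsilon)*\chi_A,\qquad F:=\{a_\varepsilon>H(1/L)\},\qquad g:=\Psi(a_\varepsilon).$$

Then $0\le g\le\chi_F$, $F\Subset\Omega$ for small $\varepsilon$, and

$$\|\chi_F-\chi_A\|_{L^1}+\|g-\chi_A\|_{L^1}\le C\|a_\varepsilon-\chi_A\|_{L^1}\le C\varepsilon.\tag{5.1}$$

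Outside the $\rho\varepsilon$-neighborhood of $\{|v|=c\}$, we have $g=\chi_F=\chi_A$ almost everywhere.

Let $f_\varepsilon$ be either of the two functions

$$\chi_F\big(\varepsilon^2|\nabla g|^2+(1-g)^2\big),\qquad a_\varepsilon-\chi_F.$$

Since $\varepsilon|\nabla a_\varepsilon|$ is bounded, Poincaré's inequality in $BV$ gives in both cases

$$|f_\varepsilon(x)|\le C\min(a_\varepsilon(x),1-a_\varepsilon(x))\le C\varepsilon^{1-d}\mu(B_{\rho\varepsilon}(x)).$$

By Fubini's theorem, with the convention $0/0=0$,

$$\frac1\varepsilon\int_{\mathbb R^d}f_\varepsilon\,dx=\int\!\!\int_{B_\rho(0)}\frac{f_\varepsilon(y+\varepsilon\xi)}{\varepsilon^{1-d}\mu(B_{\rho\varepsilon}(y+\varepsilon\xi))}\,d\xi\,d\mu(y),$$

and the integrand is uniformly bounded.

At $\mu$-almost every $y$, De Giorgi's theorem shows that the blow-ups of $A$ converge to a half-space with inner normal $\nu$. The blow-ups of $\mu$ converge to the area measure of its boundary. In particular, $a_\varepsilon(y+\varepsilon\xi)\to H(\xi\cdot\nu)$, together with the gradient in $\xi$.

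Writing $t=\xi\cdot\nu$, the numerator therefore converges for almost every $\xi$ to

$$\chi_{\{t>1/L\}}\big(p'(t)^2+(1-p(t))^2\big)\qquad\text{or}\qquad H(t)-\chi_{\{t>1/L\}},$$

respectively. The denominator converges to the area of the section of $B_\rho(0)$ at height $t$. This area cancels when we integrate over the sections. Dominated convergence and $\int_{-\rho}^\rho H\,dt=\rho$ yield

$$\lim_{\varepsilon\searrow0}\frac1\varepsilon\int_F\varepsilon^2|\nabla g|^2+(1-g)^2\,dx\le\frac{\operatorname{Per}(A)}{(1-e^{-L})^2},\qquad\lim_{\varepsilon\searrow0}\frac{\tau-\operatorname{meas}(F)}\varepsilon=\frac{\operatorname{Per}(A)}L>0.$$

Thus Lemma 2.6 applies for small $\varepsilon$. Its first term is $O(\varepsilon^2)$ by (5.1). On the $\rho\varepsilon$-neighborhood of $\{|v|=c\}$, we have $v^2\to c^2$ uniformly. Hence the third term is $o(\varepsilon)$, again by (5.1), and the weight $v^2$ in $I$ may be replaced by $c^2+o(1)$. We conclude that

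$$\limsup_{\varepsilon\searrow0}\frac{V_\varepsilon-V}\varepsilon\le\lambda\operatorname{Per}(A)\Big(\frac1{(1-e^{-L})^2}+\frac1L\Big).$$

Letting $L\to\infty$ finishes the proof. ∎

**Remark 5.2.** All controls constructed for the upper bounds vanish near $\partial\Omega$. The results therefore remain valid if $H^1(\Omega)$ is replaced by $H_0^1(\Omega)$ in (1.2).
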